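\documentclass[11pt]{article}

\usepackage{amsthm,amsmath,amssymb,cite,fullpage,mathtools,bm}
\usepackage[colorlinks=true,linkcolor=blue,urlcolor=blue,citecolor=blue]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{ass}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\Z}{\mathbf{Z}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\W}{\mathbf{W}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\tZ}{\tilde{\mathbf{Z}}}
\newcommand{\tE}{\tilde{\mathbf{E}}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Eps}{\bm{\varepsilon}}
\newcommand{\ah}{\widehat\alpha}
\newcommand{\sep}{\sigma_\eps}
\newcommand{\se}{\Sigma_E}
\newcommand{\sz}{\Sigma_Z}
\newcommand{\sza}{A\Sigma_Z A^\top}
\newcommand{\re}{{\rm r_e}}
\newcommand{\tr}{\operatorname{tr}}

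\title{A Short Proof of the Risk Bound for Interpolating Predictors\\ in Factor Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This note gives a short proof of the finite-sample risk bound of Bunea, Strimas-Mackey and Wegkamp for the minimum-norm interpolating predictor in a regression model with $K$ latent factors, under their assumptions. The proof rests on one deterministic lemma, valid for an arbitrary perturbation of the responses. Applied to the noise vector alone, a worst-case estimate of this kind does not give consistency. However, the fitted coefficients of the factors depend on the noise only through its projection onto a $K$-dimensional subspace, and a second application of the lemma, to this projection, yields the theorem. No bias-variance decomposition or eigenvalue perturbation is needed, and the only concentration result we quote is the Hanson--Wright inequality. The same argument removes the multiplicative logarithms from the bound and extends it to loading matrices of any rank.
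\end{abstract}

\section{Introduction}

A linear predictor can fit noisy training data exactly and still predict almost optimally. This phenomenon has been studied intensively in the linear model, see for instance \cite{bartlett,hastie,tsigler,lecue}. The basic example is the minimum-norm estimator $\ah=\X^+\y$, computed from the data matrix $\X\in\R^{n\times p}$ and the responses $\y\in\R^n$ of $n<p$ independent copies of a pair $(X,y)$. It is judged by its risk $R(\ah)$, where $R(\alpha)\coloneqq\EE[(X^\top\alpha-y)^2]$.

Bunea, Strimas-Mackey and Wegkamp \cite{bsw} analyzed $\ah$ when features and response are driven by the same latent vector $Z\in\R^K$, through $X=AZ+E$ and $y=Z^\top\beta+\eps$. Their main theorem assumes sub-Gaussian data, a sample size that exceeds a large multiple of $K$, and a feature noise $E$ whose effective rank $\re(\se)$ exceeds a large multiple of $n$. It states that, with probability at least $1-c/n$,
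\begin{equation}\label{eq:original}
R(\ah)-R(\alpha^*)\ \le\ R(\ah)-\sep^2\ \lesssim\
\frac{\|\beta\|_{\sz}^2}{\xi}\cdot\frac{\re(\se)}{n}
+\sep^2\frac{n\log n}{\re(\se)}+\sep^2\frac{K\log n}{n}.
\end{equation}
Here $\alpha^*$ minimizes $R$, $\sep^2$ is the variance of $\eps$, and $\xi$ is the signal-to-noise ratio of the features, defined in Section \ref{sec:model}.

Our contribution is a simpler proof of (\ref{eq:original}). The excess risk is the sum of $\|\ah\|_{\se}^2$ and $\|A^\top\ah-\beta\|_{\sz}^2$. Suppose that the noise vector $\Eps\in\R^n$ in the responses is replaced by an arbitrary vector $e$. The triangle inequality then shows that $e$ contributes at most a multiple of $\|e\|^2/\re(\se)$ to the first term, and of $\|e\|^2/n$ to the second. For $e=\Eps$ the first estimate is the one we want, but the second is of order $\sep^2$ and does not vanish.

The remedy is that the matrix $A^\top\X^+$ has only $K$ rows. Hence {\it $A^\top\ah$ does not change when $\Eps$ is replaced by its projection $\Pi\Eps$ onto the span of these rows}. The projection has squared length of order $K\sep^2$, so the same crude estimate now gives $\sep^2K/n$. Table \ref{tab:summary} summarizes the two steps.

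\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{|l|c|c|}
\hline
Part of the excess risk & $\|\ah\|_{\se}^2$ & $\|A^\top\ah-\beta\|_{\sz}^2$\\
\hline
Cost of an arbitrary perturbation $e$ & $\|e\|^2/\re(\se)$ & $\|e\|^2/n$\\
\hline
Choice of $e$ & $\Eps$ & $\Pi\Eps$\\
\hline
Resulting rate & $\sep^2\,n/\re(\se)$ & $\sep^2K/n$\\
\hline
\end{tabular}
\caption{The two applications of Lemma \ref{lem:det}. In both, the signal adds at most a multiple of the first term on the right of (\ref{eq:original}).}
\label{tab:summary}
\end{table}

Section \ref{sec:model} sets out the model and its risk benchmarks. Section \ref{sec:main} states the results, and Section \ref{sec:compare} relates the argument to earlier ones. Complete proofs are in the Appendix.

\subsection{Notation}
We write $\|\cdot\|$ for the Euclidean norm of a vector and the operator norm of a matrix. A matrix $B$ has Frobenius norm $\|B\|_F$, pseudo-inverse $B^+$ and $k$th largest singular value $\sigma_k(B)$. If $M$ is positive semi-definite, $\lambda_k(M)$ is its $k$th largest eigenvalue, $\|v\|_M^2\coloneqq v^\top Mv$, and $\re(M)\coloneqq\tr(M)/\|M\|$ for $M\ne0$.

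We call a random vector or variable $U$ {\it standard $L$-sub-Gaussian} if it has mean zero and identity covariance, and $\EE\exp(v^\top U)\le\exp(L^2\|v\|^2/2)$ for all $v$. Constants $c,C,C_0,\dots$, and those implied by $\lesssim$, are positive and depend on $L$ only. They are thus absolute when $L$ is, which is the convention of \cite{bsw}.

\section{The factor regression model and its risk benchmarks}\label{sec:model}

Let $A\in\R^{p\times K}$ and $\beta\in\R^K$ be fixed, with $K\ge1$, and let
\begin{equation}\label{model}
X=AZ+E,\qquad y=Z^\top\beta+\eps,
\end{equation}
where $Z\in\R^K$, $E\in\R^p$ and $\eps\in\R$ are independent and centered, with covariances $\sz$, $\se\ne0$ and $\sep^2$. Stacking $n$ independent copies as rows gives
\[
\X=\Z A^\top+\E,\qquad \y=\Z\beta+\Eps .
\]
We set
\[
\tau\coloneqq\tr(\se),\qquad \xi\coloneqq\lambda_K(\sza)/\|\se\|,
\]
and adopt the two assumptions of \cite{bsw}.

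\begin{ass}\label{ass:rank}
$\operatorname{rank}(A)=\operatorname{rank}(\sz)=K$.
\end{ass}

\begin{ass}\label{ass:subg}
There are standard $L$-sub-Gaussian $\tilde Z$, $\tilde E$ and $\tilde\eps$ such that $Z=\sz^{1/2}\tilde Z$, $E=\se^{1/2}\tilde E$ and $\eps=\sep\tilde\eps$. The coordinates of $\tilde E$ are independent.
\end{ass}

The three summands of $X^\top\alpha-y=Z^\top(A^\top\alpha-\beta)+E^\top\alpha-\eps$ are independent and centered. Therefore
\begin{equation}\label{eq:risk}
R(\alpha)-\sep^2=\|A^\top\alpha-\beta\|_{\sz}^2+\|\alpha\|_{\se}^2\qquad\text{for all }\alpha\in\R^p.
\end{equation}
In particular the two benchmarks satisfy $R(\alpha^*)\ge\sep^2$, which is the first inequality in (\ref{eq:original}).

\section{Risk of the minimum $\ell_2$-norm predictor}\label{sec:main}

\subsection{Interpolation of arbitrarily perturbed responses}\label{sec:det}

The following proposition collects everything that we need from probability. Each of its bounds is an instance of one standard estimate, Lemma \ref{lem:conc}, which is proved in Appendix \ref{app:prob}.

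\begin{prop}\label{prop:event}
Under model (\ref{model}) and Assumption \ref{ass:subg}, there is a constant $C\ge2$ with the following property. Suppose that
\begin{equation}\label{eq:regime}
t\ge1,\qquad n\ge C(K+t),\qquad \re(\se)\ge Cn,
\end{equation}
and let $\Pi$ be an orthogonal projection in $\R^n$, of rank at most $K$, that is a function of $\X$. Then, with probability at least $1-10\exp(-t)$,
\begin{gather}
\tfrac12\sqrt n\,\|b\|_{\sz}\le\|\Z b\|\le2\sqrt n\,\|b\|_{\sz}\quad\text{for all }b\in\R^K,\label{eq:Z}\\
\|\E\|\le2\sqrt\tau,\qquad \sigma_n(\X)\ge\tfrac12\sqrt\tau,\label{eq:X}\\
\|\Eps\|^2\lesssim\sep^2\,n,\qquad \|\Pi\Eps\|^2\lesssim\sep^2(K+t).\label{eq:eps}
\end{gather}
\end{prop}

Under (\ref{eq:X}) the matrix $\X$ has rank $n$, so every response vector can be interpolated. The next lemma is deterministic. It describes the minimum-norm interpolator of a signal $\Z A^\top\theta$ to which any vector $e$ has been added.

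\begin{lemma}\label{lem:det}
Suppose that (\ref{eq:Z}) and (\ref{eq:X}) hold. For all $\theta\in\R^p$ and $e\in\R^n$, the vector $a\coloneqq\X^+(\Z A^\top\theta+e)$ satisfies
\[
\|a\|\le5\|\theta\|+\frac{2\|e\|}{\sqrt\tau}
\qquad\text{and}\qquad
\|A^\top(a-\theta)\|_{\sz}\le\frac{20\sqrt\tau\,\|\theta\|+10\|e\|}{\sqrt n}.
\]
\end{lemma}

\subsection{Adaptation to the latent dimension}\label{sec:adapt}

From now on, $\Pi$ is the orthogonal projection onto the row space of the $K\times n$ matrix $A^\top\X^+$. It is a function of $\X$, its rank is at most $K$, and $A^\top\X^+=A^\top\X^+\Pi$. Consequently,
\begin{equation}\label{eq:key}
\ah=\X^+(\Z\beta+\Eps),\qquad\text{while}\qquad A^\top\ah=A^\top\X^+(\Z\beta+\Pi\Eps).
\end{equation}
Applying Lemma \ref{lem:det} to each of these two expressions gives the main result.

\begin{thm}[Main result]\label{thm:main}
Under model (\ref{model}), let Assumptions \ref{ass:rank} and \ref{ass:subg} and condition (\ref{eq:regime}) hold. Then, with probability at least $1-10\exp(-t)$, we have $\X\ah=\y$ and
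\begin{equation}\label{eq:main}
R(\ah)-R(\alpha^*)\ \le\ R(\ah)-\sep^2\ \lesssim\
\frac{\|\beta\|_{\sz}^2}{\xi}\cdot\frac{\re(\se)}{n}
+\sep^2\frac{n}{\re(\se)}+\sep^2\frac{K+t}{n}.
\end{equation}
In particular, there is a constant $C'$ such that, if (\ref{eq:regime}) is replaced by $n>C'K$ and $\re(\se)>C'n$, then (\ref{eq:original}) holds with probability at least $1-10/n$.
\end{thm}

The last assertion is the main theorem of \cite[Section 4.2]{bsw}. Assumption \ref{ass:rank} enters the proof only to provide a short solution $\theta$ of $A^\top\theta=\beta$. Since Lemma \ref{lem:det} allows any perturbation, an approximate solution serves as well.

\begin{cor}\label{cor:rank}
Under the conditions of Theorem \ref{thm:main}, but without Assumption \ref{ass:rank}, with probability at least $1-10\exp(-t)$,
\[
R(\ah)-\sep^2\lesssim
\min_{\theta\in\R^p}\Big\{\|\beta-A^\top\theta\|_{\sz}^2+\frac{\tr(\se)}{n}\|\theta\|^2\Big\}
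+\sep^2\frac{n}{\re(\se)}+\sep^2\frac{K+t}{n}.
\]
\end{cor}

A single weakly loaded factor makes $\xi$ small and can render (\ref{eq:main}) uninformative. By the corollary, such a factor does little harm if it contributes little to the response.

\subsection{Comparison to existing proofs}\label{sec:compare}

Table \ref{tab:compare} lists the steps of the original proof that are no longer needed. Several of its ingredients remain. We take from \cite{bsw} the identity (\ref{eq:risk}), the comparison vector $\theta=A(A^\top A)^{-1}\beta$, and the choice of (\ref{eq:Z}) and (\ref{eq:X}) as the relevant properties of the design. The two identities behind Lemma \ref{lem:det} also appear there, the second in pseudo-inverse form. Lemma \ref{lem:conc} is the net argument of \cite[Appendix A.1]{bsw}, stated for independent rows and any confidence level so that it covers $\Z$ and $\Eps$ as well as $\E$.

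\begin{table}[ht]
\centering
\small
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|p{2.3cm}|p{7.6cm}|p{4.9cm}|}
\hline
Step & Proof in \cite{bsw} & Present proof\\
\hline
Risk bound & Two bias and two variance terms, the product formula for pseudo-inverses, and two trace estimates & Lemma \ref{lem:det}, applied to $\Eps$ and to $\Pi\Eps$\\
\hline
Lower bound on $\sigma_n(\X)$ & Projection onto the last $p-K$ eigenvectors of the covariance of $X$; the signal that survives is controlled by Weyl's inequalities for singular values and for eigenvalues & Projection onto the kernel of $A^\top$, where no signal survives\\
\hline
Quoted tail bounds & Hanson--Wright, a theorem on singular values of sub-Gaussian matrices, and a lemma from \cite{bartlett} on quadratic forms & Hanson--Wright\\
\hline
\end{tabular}
\caption{The two proofs of (\ref{eq:original}).}
\label{tab:compare}
\end{table}

A second derivation is due to Bing, Bunea, Strimas-Mackey and Wegkamp \cite{bing}. They specialize a general risk bound for least squares on a data-dependent subspace, which also covers principal component regression. That bound is stated for $K\lesssim n/\log n$, and it involves $\sigma_n(\X)$, which must be controlled separately. It already has the logarithm in the additive form $K+\log n$, so in this range of $K$ the improvement of (\ref{eq:main}) over (\ref{eq:original}) is theirs.

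Worst-case bounds for interpolators were developed by Chinot and Lerasle \cite{cl} for Gaussian design, and by Chinot, L\"offler and van de Geer \cite{clv} for general norms. Lemma \ref{lem:det} is a factor model analogue, and its first inequality parallels \cite[Lemma 1]{cl}. As pointed out in \cite{cl}, the resulting term $\|\Eps\|^2/n$ does not tend to zero. What we add is the observation (\ref{eq:key}), which turns the worst-case bound into the rate for independent noise.

Projecting the noise is of course familiar from ordinary least squares. For interpolators, the dependence of a $k$-dimensional component on only $k$ linear forms of the noise is implicit in the work of Tsigler and Bartlett \cite{tsigler} and Lecu\'e and Shang \cite{lecue}, who analyze that component as a ridge-type estimator. Our argument needs no such representation, only the rank of $A^\top\X^+$. Those papers obtain finer rates, but in a linear model whose noise is independent of the features, as does the recent extension to general norms in \cite{barzilai}. Non-Gaussian data from (\ref{model}) need not follow such a model.

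\begin{thebibliography}{99}

\bibitem{bartlett}
P.~L. Bartlett, P.~M. Long, G.~Lugosi and A.~Tsigler.
Benign overfitting in linear regression.
{\it Proc. Natl. Acad. Sci. USA}, 117(48):30063--30070, 2020.

\bibitem{barzilai}
D.~Barzilai and O.~Shamir.
Benign overfitting for general norms and distributions.
arXiv:2609.33675, 2026.

\bibitem{bing}
X.~Bing, F.~Bunea, S.~Strimas-Mackey and M.~Wegkamp.
Prediction under latent factor regression: adaptive PCR, interpolating predictors and beyond.
{\it J. Mach. Learn. Res.}, 22(177):1--50, 2021. arXiv:2007.10050.

\bibitem{bsw}
F.~Bunea, S.~Strimas-Mackey and M.~Wegkamp.
Interpolating predictors in high-dimensional factor regression.
{\it J. Mach. Learn. Res.}, 23(10):1--60, 2022. arXiv:2002.02525.

\bibitem{cl}
G.~Chinot and M.~Lerasle.
On the robustness of the minimum $\ell_2$ interpolator.
arXiv:2003.05838, 2020.

\bibitem{clv}
G.~Chinot, M.~L\"offler and S.~van de Geer.
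On the robustness of minimum norm interpolators and regularized empirical risk minimizers.
{\it Ann. Statist.}, 50(4):2306--2333, 2022.

\bibitem{hastie}
T.~Hastie, A.~Montanari, S.~Rosset and R.~J. Tibshirani.
Surprises in high-dimensional ridgeless least squares interpolation.
{\it Ann. Statist.}, 50(2):949--986, 2022.

\bibitem{lecue}
G.~Lecu\'e and Z.~Shang.
A geometrical viewpoint on the benign overfitting property of the minimum $\ell_2$-norm interpolant estimator and its universality.
arXiv:2203.05873, 2022.

\bibitem{rv}
M.~Rudelson and R.~Vershynin.
Hanson--Wright inequality and sub-Gaussian concentration.
{\it Electron. Commun. Probab.}, 18(82):1--9, 2013.

\bibitem{tsigler}
A.~Tsigler and P.~L. Bartlett.
Benign overfitting in ridge regression.
arXiv:2009.14286, 2020.

\bibitem{hdp}
R.~Vershynin.
{\it High-Dimensional Probability}.
Cambridge University Press, 2018.

\end{thebibliography}

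\appendix

\section{Proofs for Section \ref{sec:main}}

We give the deterministic argument first. Proposition \ref{prop:event} is proved in Appendix \ref{app:prob}, independently of it.

\subsection{Proofs of the risk bounds}\label{app:det}

\subsubsection*{Proof of Lemma \ref{lem:det}}
By (\ref{eq:X}), $\X\X^+=I_n$ and $\|\X^+\|\le2/\sqrt\tau$. Since $\Z A^\top=\X-\E$, we have $a=\X^+\X\theta+\X^+(e-\E\theta)$. The matrix $\X^+\X$ is an orthogonal projection, so
\[
\|a\|\le\|\theta\|+\frac{2}{\sqrt\tau}\big(\|e\|+2\sqrt\tau\,\|\theta\|\big)=5\|\theta\|+\frac{2\|e\|}{\sqrt\tau}.
\]
The interpolation equation $\X a=\Z A^\top\theta+e$ reads $\Z A^\top(a-\theta)=e-\E a$. Hence, by (\ref{eq:Z}) and (\ref{eq:X}),
\[
\tfrac12\sqrt n\,\|A^\top(a-\theta)\|_{\sz}\le\|e\|+2\sqrt\tau\,\|a\|\le10\sqrt\tau\,\|\theta\|+5\|e\|,
\]
which is the second claim.\hfill$\blacksquare$

\subsubsection*{Proof of Theorem \ref{thm:main}}
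By Proposition \ref{prop:event}, we may assume (\ref{eq:Z})--(\ref{eq:eps}), with $\Pi$ as in Section \ref{sec:adapt}. Then $\X\ah=\y$. The vector $\theta\coloneqq A(A^\top A)^{-1}\beta$ satisfies $A^\top\theta=\beta$. In view of (\ref{eq:key}), the first bound of Lemma \ref{lem:det} with $e=\Eps$, and its second bound with $e=\Pi\Eps$, give
\[
\|\ah\|_{\se}^2\lesssim\|\se\|\,\|\theta\|^2+\frac{\|\Eps\|^2}{\re(\se)},
\qquad
\|A^\top\ah-\beta\|_{\sz}^2\lesssim\frac{\tau}{n}\|\theta\|^2+\frac{\|\Pi\Eps\|^2}{n}.
\]
We add these and use (\ref{eq:risk}), (\ref{eq:eps}) and $\|\se\|\le\tau/n$ to obtain
\[
R(\ah)-\sep^2\lesssim\frac\tau n\|\theta\|^2+\sep^2\frac{n}{\re(\se)}+\sep^2\frac{K+t}{n}.
\]
Now $\theta$ lies in the range of $A$, which is also the range of the rank $K$ matrix $\sza$. Thus $\lambda_K(\sza)\|\theta\|^2\le\theta^\top\sza\theta=\|\beta\|_{\sz}^2$, that is, $\tau\|\theta\|^2\le\|\beta\|_{\sz}^2\,\re(\se)/\xi$. This proves (\ref{eq:main}).

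For the last assertion, choose $C'\ge2C$ so large that $n>C'$ implies $n\ge2C\log n$. If $n>C'K$ and $\re(\se)>C'n$, then $t=\log n$ satisfies (\ref{eq:regime}), and $K+t\le2K\log n$. So (\ref{eq:main}) implies (\ref{eq:original}).\hfill$\blacksquare$

\subsubsection*{Proof of Corollary \ref{cor:rank}}
Proposition \ref{prop:event}, Lemma \ref{lem:det} and (\ref{eq:key}) do not use Assumption \ref{ass:rank}. Given any $\theta$, put $b\coloneqq\beta-A^\top\theta$, so that $\Z\beta=\Z A^\top\theta+\Z b$. Apply Lemma \ref{lem:det} as above, with $e=\Z b+\Eps$ and $e=\Z b+\Pi\Eps$. As $\|\Z b\|^2\le4n\|b\|_{\sz}^2$ and $\re(\se)\ge n$, we find
\[
\|\ah\|_{\se}^2+\|A^\top(\ah-\theta)\|_{\sz}^2\lesssim\|b\|_{\sz}^2+\frac\tau n\|\theta\|^2+\frac{\|\Eps\|^2}{\re(\se)}+\frac{\|\Pi\Eps\|^2}{n}.
\]
The claim follows from $A^\top\ah-\beta=A^\top(\ah-\theta)-b$, together with (\ref{eq:risk}) and (\ref{eq:eps}).\hfill$\blacksquare$

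\subsection{Proofs of the probability bounds}\label{app:prob}

We use the Hanson--Wright inequality \cite[Theorem 1.1]{rv} in the following form. If $g\in\R^m$ has independent standard $L$-sub-Gaussian coordinates, then for every fixed $M\in\R^{m\times m}$ and $u>0$,
\begin{equation}\label{eq:hw}
\PP\Big\{|g^\top Mg-\tr(M)|>C_1\big(\|M\|_F\sqrt u+\|M\|u\big)\Big\}\le2\exp(-u).
\end{equation}

\begin{lemma}\label{lem:conc}
Let $\W\in\R^{m\times d}$ have independent standard $L$-sub-Gaussian rows, let $M\in\R^{m\times m}$ be fixed and positive semi-definite, and let $t>0$. With probability at least $1-2\exp(-t)$,
\[
\|\W^\top M\W-\tr(M)I_d\|\le\tfrac12\tr(M)+C_0\|M\|(d+t).
\]
\end{lemma}

\begin{proof}
Let $S\coloneqq\W^\top M\W-\tr(M)I_d$. For a unit vector $v\in\R^d$, (\ref{eq:hw}) applies to $g=\W v$. Since $\|M\|_F^2\le\tr(M)\|M\|$, we have $C_1\|M\|_F\sqrt u\le\frac14\tr(M)+C_1^2\|M\|u$. Hence
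\[
|v^\top Sv|\le\tfrac14\tr(M)+(C_1+C_1^2)\|M\|u
\]
except with probability $2\exp(-u)$. The unit sphere of $\R^d$ has a $\frac14$-net $\mathcal N$ of at most $9^d$ points \cite[Corollary 4.2.13]{hdp}. Replacing a unit vector $v$ by a nearest point of $\mathcal N$ changes $v^\top Sv$ by at most $\|S\|/2$, so $\|S\|\le2\max_{v\in\mathcal N}|v^\top Sv|$. A union bound with $u=3d+t$ gives the claim, with $C_0=6(C_1+C_1^2)$.
\end{proof}

\subsubsection*{Proof of Proposition \ref{prop:event}}
Take $C\coloneqq8C_0+2$, and note that (\ref{eq:regime}) gives $K,t\le n$ and $n\|\se\|\le\tau/C$. Write $\Z=\tZ\sz^{1/2}$ and $\E=\tE\se^{1/2}$. The entries of $\tE$ are independent, so $\tE^\top$, like $\tZ$, has independent standard $L$-sub-Gaussian rows. We apply Lemma \ref{lem:conc} five times.
\begin{enumerate}
\item With $\W=\tZ$ and $M=I_n$, we get $\|\tZ^\top\tZ-nI_K\|\le n/2+C_0(K+t)\le3n/4$. This implies (\ref{eq:Z}).

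\item With $\W=\tE^\top$ and $M=\se$, we get $\|\E\E^\top\|\le3\tau/2+2C_0n\|\se\|\le4\tau$, the first half of (\ref{eq:X}).

\item Let $Q$ be the orthogonal projection onto the kernel of $A^\top$, so that $\X Q=\E Q$. Take $\W=\tE^\top$ and $M=\se^{1/2}Q\se^{1/2}$. Then $\|M\|\le\|\se\|$, and $\tr(M)\ge\tau-K\|\se\|$ because $I_p-Q$ is a projection of rank at most $K$. The second half of (\ref{eq:X}) follows from
\[
\sigma_n^2(\X)\ge\lambda_n(\X Q\X^\top)=\lambda_n(\W^\top M\W)\ge\frac{\tau-K\|\se\|}{2}-2C_0n\|\se\|\ge\frac\tau4 .
\]

\item[4, 5.] If $\sep=0$, then (\ref{eq:eps}) is trivial. Otherwise condition on $\X$, which fixes $\Pi$ and leaves the law of $\Eps$ unchanged, and take $\W=\Eps/\sep$, with $d=1$. The choices $M=I_n$ and $M=\Pi$ bound $\|\Eps\|^2/\sep^2$ by $3n/2+C_0(1+t)$ and $\|\Pi\Eps\|^2/\sep^2$ by $3K/2+C_0(1+t)$. This implies (\ref{eq:eps}).
\end{enumerate}
Each application fails with probability at most $2\exp(-t)$, so all five succeed with probability at least $1-10\exp(-t)$.\hfill$\blacksquare$

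\end{document}
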